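\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\up}{{\uparrow}}
\newcommand{\down}{{\downarrow}}
\newcommand{\lex}{\le_{\mathrm{lex}}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\TT}{\mathcal{T}}

\title{Deciding the Labelled Kruskal Theorem\\ for Linear Monadic Rewriting Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite linear monadic term rewriting system induces a quasi-order on terms with quasi-ordered leaf labels. Homeomorphic embedding is the case of the projection rules. We show that it is decidable whether such a system satisfies Kruskal's theorem, in the sense that it induces a well quasi-order for \emph{every} well quasi-order of labels. This happens exactly when every context is a reduct of one of its proper powers.

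For these systems we also prove the topological form of Kruskal's theorem and, when the labels have effective ideals, a Valk-Jantzen lemma. With finitely many labels, the latter reduces to active learning of tree automata.
\end{abstract}

\section{Introduction}

\paragraph*{Well quasi-orders from rewriting rules}

In 1983, Ehrenfeucht, Haussler and Rozenberg \cite{EHR} generalized Higman's lemma \cite{Higman}. They proved that inserting words from a finite set generates a \emph{well quasi-order (WQO)} exactly when every long enough word has a non-empty factor in that set. Two years later, Bucher, Ehrenfeucht and Haussler \cite{BEH} characterized the non-erasing context-free rules that generate a WQO on words, and left open whether their condition is decidable. Kl\'ima and Kolegar \cite{KK} gave an algorithm for the rules that come from a finite ordered semigroup.

On trees, the counterpart of Higman's lemma is Kruskal's theorem \cite{Kruskal}. It has been extended to particular families of orderings, notably by Friedman \cite{Simpson} and Puel \cite{Puel}. In this work we ask for which rules it holds.

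Fix a finite ranked signature $\Sigma$. Write $T(X)$ for the set of terms over $\Sigma$ whose leaves may also carry \emph{labels} from a set $X$. A rule $\ell\to r$ is \emph{linear monadic} when
\begin{itemize}
\item $\ell$ is not a variable, and no variable occurs twice in it;
\item $r$ is a variable of $\ell$, or is $f(x_1,\dots,x_n)$ for some $f\in\Sigma$ and distinct variables $x_i$ of $\ell$.
\end{itemize}
Let $R$ be a finite set of such rules and $X$ a quasi-order. We write $s\preceq t$ when $t$ rewrites, in zero or more steps, to a term that has the shape of $s$ and whose labels dominate those of $s$ leaf by leaf. A \emph{context} $C$ is a term with one hole, and $C^q$ is its $q$-fold composite.

\begin{theorem}\label{thm:main}
For a finite linear monadic system $R$, the following are equivalent:
\begin{enumerate}
\item $(T(X),\preceq)$ is a WQO for every finite antichain $X$;
\item $(T(X),\preceq)$ is a WQO for every WQO $X$;
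\item $T(X)$, with the topology of Section~\ref{sec:trees}, is Noetherian for every Noetherian space $X$;
\item for every context $C$, over any labels, there is a $q\ge2$ such that $C^q\to_R^* C$.
\end{enumerate}
It is decidable, given $\Sigma$ and $R$, whether these conditions hold.
\end{theorem}

We call $R$ a \emph{Kruskal system} when they do.

\begin{example}\label{ex:systems}
\leavevmode
\begin{enumerate}
\item The projections $f(x_1,\dots,x_n)\to x_i$ give Kruskal's theorem for ranked trees.
\item Give each symbol a priority, and take the rules $g(\dots,f(\bar x),\dots)\to f(\bar x)$ in which the priority of $g$ is at least that of $f$. This is a ranked form of Friedman's gap embedding. Condition~4 holds because a vertex of least priority on the path to the hole can erase a full period above itself.
\item Let $\Sigma$ consist of one binary symbol. Let any three consecutive vertices of a branch be replaced by the middle one, which keeps its side subterm. This is a Kruskal system, as Lemma~\ref{lem:rotate} will show. Yet a vertex can only erase its neighbours above and below at the same time.
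\item Let $\Sigma$ consist of one ternary symbol. Let two consecutive vertices of a branch be replaced by one, with the direction of the upper vertex, which keeps the first side subterm of each. Every long branch can be shortened, but condition~4 fails, since labels in second side positions are lost.
\item When all symbols are unary, the reversed rules are the insertion rules of \cite{EHR} and the context-free rules of \cite{BEH}.
\end{enumerate}
\end{example}

\paragraph*{The Valk-Jantzen lemma on trees}

An \emph{ideal} is a non-empty directed downward-closed set. The Valk-Jantzen lemma \cite{VJ}, as generalized by Goubault-Larrecq \cite{GL09}, computes a finite basis of an upward-closed set from an oracle telling which ideals meet it. It requires an effective way to split downward-closed sets into ideals. Aristote \cite{Aristote} derived the case of the subword ordering from Angluin's algorithm \cite{Angluin}, and proposed infinite alphabets and trees as further work.

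The ideals of the homeomorphic embedding are described in \cite{FGL,GLS}. We obtain the lemma for every Kruskal system, over any WQO of labels with effective ideals (Theorem~\ref{thm:vj}). With finitely many labels, the oracle implements a teacher for tree automata, as Aristote suggested.

\paragraph*{Structure and contributions}

Section~\ref{sec:paths} translates condition~4 into a property of paths. Section~\ref{sec:words} proves the statement about unlabelled words that we need: a context-free derivation relation is well as soon as periodic words do not prevent it. Section~\ref{sec:telescoping} deduces a pumping property and the decision procedure. Our main contribution, the passage from paths to trees, is in Section~\ref{sec:trees}. Section~\ref{sec:vj} proves the Valk-Jantzen lemma.

The closest results we know of are those of Lopez \cite{Lopez} and of Dumas and Lopez \cite{DL}. They decide labelled well quasi-ordering for classes of graphs of bounded (linear) clique-width, so that the order is fixed and the class varies. We share with them the use of finite monoids and Ramseyan factorizations \cite{Colcombet}. Minimal bad sequences are due to Nash-Williams \cite{NW}, their level-by-level use to Friedman \cite{Simpson}, and their topological form to Goubault-Larrecq \cite{GL13}.

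\section{From terms to paths}\label{sec:paths}

A \emph{direction} is a pair $(f,i)$, where $i$ is an argument position of $f\in\Sigma$. Let $A$ be the finite set of directions. A \emph{path} is a word over $A$. The \emph{comb} of a path $w$ is the context that follows $w$ from its root to its hole and has a distinct variable in every other argument position. These positions are the \emph{slots} of $w$. Every context is an instance of the comb of its path.

A path $v$ \emph{reduces} to a path $u$ when the comb of $v$ rewrites to the comb of $u$, up to renaming the variables. Each slot of $u$ is then \emph{taken from} a slot of $v$. We say that a path written as $h\,g_1\,h\cdots g_k\,h$ \emph{telescopes} to $h$ when it reduces to $h$ with every slot taken from the same slot of one of the $k+1$ displayed copies of $h$. Different slots may use different copies. Condition~4 says that for every path $w$, some $w^q$ with $q\ge2$ telescopes to $w$.

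Write $u\le v$ when $u$ is non-empty and $v$ reduces to $u$, or when both are empty. A rewriting step on a comb that keeps the hole either replaces a non-empty factor $v$ by one letter, or erases $v$. Between non-empty paths, an erasure can be seen as replacing $av$ or $va$ by $a$. Hence $\le$ is the derivation relation of a finite set of context-free rules $a\Rightarrow v$, with $a\in A$ and $v\in A^+$. In particular, a reduction of $v$ to $a_1\cdots a_n$ cuts $v$ into $n$ non-empty \emph{blocks}, the $i$-th of which reduces to $a_i$ and provides its slots.

\begin{lemma}\label{lem:rotate}
Condition~4 of Theorem~\ref{thm:main} is equivalent to the following property, which is also implied by condition~1.
\begin{itemize}
\item[$(*)$] Every non-empty path can be written $\lambda a\rho$, with $a\in A$, so that $a(\rho\lambda a)^k$ telescopes to $a$ for some $k\ge1$.
\end{itemize}
\end{lemma}

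\begin{proof}
Property $(*)$ implies condition~4 because $(\lambda a\rho)^{k+1}=\lambda\, a(\rho\lambda a)^k\rho$.

Assume condition~1 or~4. We prove $(*)$ for a path $w$ by induction on its length. There are $1\le i<j$ such that $w^j$ reduces to $w^i$, every slot being taken from the same slot of a copy of $w$. Under condition~1, this is seen by taking one label for each slot of $w$ and one for the hole, and comparing the powers of the comb of $w$.

The first block of length at least $2$ starts at the same position as the letter it reduces to. Since $(*)$ is invariant under rotation, we may therefore assume that $w=ag'g''$ and that $h=w^mag'$, of length at least $2$, reduces to $a$. The slots are taken from positions that are multiples of $|w|$. If $g'$ is empty we are done.

Otherwise, apply the induction hypothesis to write $ag''=\lambda b\rho$, with $b(\rho\lambda b)^k$ telescoping to $b$. In the latter path, replace by $h$ each copy of the first letter of $ag''$, except for the last letter of the path when $\lambda$ is empty. The result is a factor of a power of $w$, in which the displayed copies of $b$ are multiples of $|w|$ apart. Reduce each $h$ back to $a$, then telescope. This reduces the factor to $b$, taking slots only from positions that are multiples of $|w|$ away from its beginning. This is $(*)$ for $w$.
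\end{proof}

In Example~\ref{ex:systems}(3), property $(*)$ holds with $k=2$: the central letter of $a(\rho\lambda a)^2$ erases its neighbours two at a time.

\section{A proof by extremal words that paths are well quasi-ordered}\label{sec:words}

In this section we forget about slots.

\begin{proposition}\label{prop:words}
Let $\le$ be the derivation relation of finitely many rules $a\Rightarrow v$, with $a\in A$ and $v\in A^+$. Suppose that every non-empty word can be written $\lambda a\rho$ with $a\le a(\rho\lambda a)^k$ for some $k\ge1$. Then $\le$ is a WQO on $A^*$.
\end{proposition}

Call \emph{absorption} a word $av$ with $v$ non-empty and $a\le av$, and \emph{loop} an absorption that ends with its first letter. We use the following result of \cite{BEH}: if every infinite word has a loop as a factor, then $\le$ is a WQO.

Positions in a word $x$ start at $0$, and $x[i,j)$ is the factor between positions $i$ and $j$. An \emph{edge} of $x$ is a triple $(b,i,j)$ with $b\in A$, $j\ge i+2$ and $b\le x[i,j)$. We call it a $b$-edge starting at $i$ and ending at $j$. If $u$ derives a factor of $x$, every edge of $u$ \emph{lifts} to an edge of $x$ with the same letter.

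A letter $b$ \emph{$H$-crosses} a word $v$ when $v=v_1\cdots v_rg$ with $r\ge0$, $1\le|v_i|\le H$, $b\le bv_i$ and $|g|<H$. In that case $b\le bv_1\cdots v_r$, and $b$ also $H$-crosses every prefix of $v$.

We first find a word in which no letter absorbs anything, while the letters of edges absorb almost everything.

\begin{lemma}\label{lem:extremal}
If some infinite word has no absorption, then there is such a word $x$ with the following property. For every $n\ge1$ there are an $H\ge1$ and an infinite set $P\subseteq\N$ with bounded gaps such that, for all $c\in P$:
\begin{itemize}
\item $x[c,c+n)=x[0,n)$;
\item for every edge $(b,i,j)$ with $j\le n$, the letter $b$ $H$-crosses every factor of $x$ starting at $c+j$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Choice of $x$.} A \emph{decorated letter} is a pair $(a,S)$ with $S\subseteq A\setminus\{a\}$. Order these linearly so that smaller sets come first. A decorated word is \emph{admissible} when, for each edge $(b,i,j)$ of the underlying word, $b$ belongs to the set at position $i$. A word has an admissible decoration exactly when it has no absorption.

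For an infinite decorated word $z$, let $K_z$ be the compact set of admissible infinite words all of whose suffixes are $\lex z$. By compactness there is a least $z$ such that $K_z$ is non-empty. Every word of $K_z$ contains every prefix of $z$, since otherwise it would belong to $K_{z'}$ for a smaller $z'$. It follows that $z\in K_z$.

Call a finite decorated word \emph{good} when it is admissible and each of its factors $v$ satisfies $v\lex z[0,|v|)$. By K\H{o}nig's lemma,
\begin{equation}\label{eq:good}
\text{each prefix of $z$ occurs in every long enough good word.}
\end{equation}
In particular, every factor of $z$ recurs with bounded gaps. Let $x$ be the word underlying $z$.

\emph{Choice of $H$.} Fix $n$ and let $\pi=z[0,n)$. An occurrence of $\pi$ at position $p$ of $z$ is \emph{$(H,Q)$-stuck} when there are an edge $(b,i,j)$ of $\pi$ and a number $j'$ with $j\le j'\le Q$ such that
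\[
b\le b\,x[p+j,p+j')\qquad\text{and}\qquad b\not\le b\,x[p+j',p+j'+h)\ \text{ for }1\le h\le H.
\]
We claim that for some $H$ and all $Q$, some occurrence is not $(H,Q)$-stuck.

Suppose instead that for each $H$ all occurrences are $(H,Q(H))$-stuck, for some $Q(H)$. We show by induction on $\ell$ that there is an $N\ge1$ such that each position $p$ has a word $w_p$ with these properties: it is good, it has length $\ell$, it does not contain $\pi$, it is $\lex z[p,p+\ell)$, and its underlying word derives a prefix of $x[p,p+N)$. This contradicts~\eqref{eq:good}.

The case $\ell=0$ is trivial. Given $N$ and the words $w_p$ for $\ell$, we build those for $\ell+1$, with the bound $Q(N)+N+1$. If $\pi$ does not occur at $p$, take $z[p,p+1)\,w_{p+1}$. It is admissible by lifting, and $\pi$ is not a prefix of it because $z[p,p+n)$ is smaller than $\pi$. If $\pi$ occurs at $p$, let $(b,i,j)$ and $j'$ witness that it is $(N,Q(N))$-stuck. Let $S$ be the set at position $p+i$, which contains $b$. Take the prefix of length $\ell+1$ of
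\[
z[p,p+i)\ (b,S\setminus\{b\})\ w_{p+j'}.
\]
Its edges lift to $x$, and no $b$-edge starts at $i$, by the choice of $j'$. So it is admissible. The letter at position $i$ has strictly decreased. Hence a factor starting at or before $i$ is at most the corresponding factor of $z$, and strictly so if it has length $n$. This proves the claim.

\emph{Choice of $P$.} For a factor $w$ of $x$ of length at least $H$, let $\Gamma(w)$ be the set of pairs $(b,h)$ with $h<H$ such that $b$ $H$-crosses $w[h,|w|)$. This set can only shrink when $w$ is extended to the right. Choose $w$ making it minimal, so that it is the same for all factors of $x$ that begin with $w$.

Take $Q$ such that $w$ occurs in every factor of length $Q-n$, and an occurrence $p$ of $\pi$ that is not $(H,Q)$-stuck. Then $w$ occurs at some $p+q$ with $n\le q\le Q-|w|$. For each edge $(b,i,j)$ of $\pi$, the letter $b$ absorbs successive factors of length at most $H$ from $p+j$ until it is past $p+Q$. One of these steps starts at a position $p+q+h$ with $0\le h<H$, and then $(b,h)\in\Gamma(w)$. So the set $P$ of occurrences of $x[p,p+Q)$ in $x$ is as required.
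\end{proof}

Given $x$, $n$, $H$ and $P$ as above, call $c,c'\in P$ \emph{linked} when $c'\ge c+n$ and $b\le b\,x[c+j,c'+i)\,b$ for every edge $(b,i,j)$ with $j\le n$. Expanding the last or the first $b$ then gives
\begin{equation}\label{eq:link}
b\le b\,x[c+j,c'+j)\qquad\text{and}\qquad b\le x[c+i,c'+i)\,b.
\end{equation}

\begin{lemma}\label{lem:linked}
Under the hypothesis of Proposition~\ref{prop:words}, there are a word $u$ of length at least $n$ and elements $c_1<c'_1<c_2<c'_2<\cdots$ of $P$ such that, for all $r$, $x[c_r,c'_r)=u$ and $c'_r$ is linked to $c_{r+1}$.
\end{lemma}

\begin{proof}
We first show that for some $m$, among any $m$ elements of $P$ that are at least $n$ apart, two are linked. Let $k$ be a common multiple of the exponents that the hypothesis gives for the words of length at most $H$. It works for all these words. For two of the elements $c<c'$ and each edge $(b,i,j)$ with $j\le n$, write $x[c+j,c'+i)=vg$ with $b\le bv$ and $|g|<H$. Colour $(c,c')$ by the tuple of these words $g$. For $m$ large, Ramsey's theorem gives homogeneous $e_0<\dots<e_{k+1}$.

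Fix an edge. We have $x[e_r+j,e_{r+1}+i)=v_rg$ and $b\le bv_r\le x[e_r+i,e_r+j)\,v_r$. Write $bg=\lambda a\rho$ with $a\le a(\rho\lambda a)^k$. If this $a$ lay in $g$, expanding the copies of $b$ would give an absorption in $x$. Hence
\[
b\le b(gb)^k\le b\,x[e_0+j,e_k+i)\,b .
\]
So $e_0$ and $e_k$ are linked.

As $P$ has bounded gaps, there are offsets $d_1<\dots<d_m$, at least $n$ apart, and disjoint occurrences $y_1<y_2<\cdots$ of one factor of length $d_m+n$, such that all $y_r+d_\alpha$ lie in $P$. By Ramsey's theorem we may assume that for $r<r'$, whether $y_r+d_\alpha$ is linked to $y_{r'}+d_\beta$ depends only on $(\alpha,\beta)$. Two of $y_1+d_m,\ y_2+d_{m-1},\dots,y_m+d_1$ are linked, so the answer is positive for some $\alpha>\beta$. Take $c_r=y_r+d_\beta$ and $c'_r=y_r+d_\alpha$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:words}]
Suppose that some infinite word has no absorption, and let $x$ be given by Lemma~\ref{lem:extremal}. We will carry an absorption from a periodic word into $x$.

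Let $\mu\ge1$ bound the lengths of the right-hand sides. The \emph{profile} of a position $p$ is the set of true statements of the form ``a $b$-edge starts at $p+h$'' or ``a $b$-edge ends at $p+h$'', indexed by $b\in A$ and $0\le h\le\mu$. Choose $p_0$ with a maximal profile. Choose $n>p_0+\mu$ such that $x[0,n)$ contains an edge witnessing each of its statements. By maximality, all positions $c+p_0$ with $c\in P$ have this same profile.

Apply Lemma~\ref{lem:linked}. Set $p_r=c_r+p_0$, $q_r=c'_r+p_0$ and $g_{r,h}=x[q_r+h,p_{r+1}+h)$. By~\eqref{eq:link}, for $0\le h\le\mu$,
\begin{equation}\label{eq:absorb}
\begin{aligned}
&b\le b\,g_{r,h}&&\text{if any $b$-edge of $x$ ends at $q_r+h$,}\\
&b\le g_{r,h}\,b&&\text{if any $b$-edge of $x$ starts at $p_{r+1}+h$.}
\end{aligned}
\end{equation}

For a finite set $D$ of indices, let $x_D$ be obtained from $x$ by deleting $x[q_r,p_{r+1})$ for each $r\in D$. Call \emph{seam $r$} the position of this deletion in $x_D$ together with the next $\mu$ positions. Seams are disjoint since $|u|>\mu$. The word $x$ has the same factor of length $\mu$ at $q_r$ and at $p_{r+1}$, which has two consequences.
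\begin{itemize}
\item For any $h\le\mu$, inserting $g_{r,h}$ at offset $h$ of seam $r$ turns $x_D$ into $x_{D\setminus\{r\}}$.
\item From the beginning of a seam to the end of the next one, $x_D$ agrees with the corresponding part of $x$. The same holds up to the end of the first seam and from the beginning of the last.
\end{itemize}

The word $x_{\{1,\dots,r\}}$ contains $u^{r+1}$, hence an absorption when $r$ is large. Take $D$ minimal such that $x_D$ contains an absorption $av$. Then $D$ is not empty. All seams lie strictly between the two ends of $av$, since otherwise an insertion at offset $0$ or $\mu$ would leave $av$ intact.

In a derivation tree of $a\le av$, take a lowest node whose span strictly contains a seam $r$. It has at most $\mu$ children, and none of them strictly contains a seam. So some child, labelled $b$, spans at least two letters and has an endpoint in seam $r$, say at offset $h$. As this child strictly contains no seam, it is a copy of a $b$-edge of $x$ that ends at $q_r+h$ or starts at $p_{r+1}+h$. By~\eqref{eq:absorb}, it can also derive $g_{r,h}$ at that endpoint. This gives an absorption in $x_{D\setminus\{r\}}$, a contradiction.

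So every long enough word has an absorption. By repeatedly replacing an absorption $av$ with $a$, any word is shortened to a word $a_1\cdots a_m$ of bounded length, in such a way that the block of each $a_i$ begins with $a_i$. By Ramsey's theorem, an infinite word has arbitrarily many consecutive factors that are shortened to the same word $\lambda a\rho$, where $a\le a(\rho\lambda a)^k$. Expanding all letters of $a(\rho\lambda a)^k$ but the last into their blocks gives a loop in this infinite word. We conclude by \cite{BEH}.
\end{proof}

\section{Telescoping and decidability}\label{sec:telescoping}

Assume $(*)$, so that paths are well quasi-ordered. Fix a letter $a$ and a number $m$ not exceeding its number of slots. Prescribe for each slot one of the $m$ displayed copies of $a$ in $u_0au_1\cdots au_m$. The tuples $(u_0,\dots,u_m)$ for which this path reduces to $a$, each slot being taken from the same slot of the prescribed copy, form an upward-closed set. It has a finite basis. Moreover, each $\up u$ is regular, as is any language that is upward-closed for a WQO compatible with concatenation \cite{EHR}.

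There are finitely many prescriptions. So there is a morphism $\varphi\colon A^*\to M$ to a finite monoid such that
\begin{equation}\label{eq:types}
\text{membership in each of these sets depends only on }\varphi(u_0),\dots,\varphi(u_m).
\end{equation}
We call $\varphi(u)$ the \emph{type} of $u$, and set $d=|M|+1$. A set $L\subseteq M$ is \emph{left-zero} when $ee'=e$ for all $e,e'\in L$. An \emph{$L$-path} is a path that is empty or has its type in $L$.

\begin{lemma}[telescoping]\label{lem:telescope}
Assume $(*)$. Let $L$ be left-zero and let $h$ be a product of $d$ non-empty $L$-paths. There is a $k\ge1$ such that $h\gamma_1h\cdots\gamma_kh$ telescopes to $h$ for all $L$-paths $\gamma_1,\dots,\gamma_k$.
\end{lemma}

\begin{proof}
Two of the $d$ factors have the same type $e$. Cutting just before each of them gives $h=h'wh''$, where $w$ is non-empty and both $w$ and $h''$ have type $e$. Write $w=\lambda a\rho$, with $a(\rho\lambda a)^k$ telescoping to $a$.

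Replace each displayed $a$ of this path by the whole path, and number the displayed copies from $0$. We find that $a(\rho\lambda a)^{k(k+2)}$ telescopes to $a$, and that a slot formerly taken from copy $j$ is now taken from copy $j(k+2)$. Between copies $j(k+2)$ and $(j+1)(k+2)$ lies the factor $\rho w^{k+1}\lambda$, from which no slot is taken. By~\eqref{eq:types}, we may replace $w^{k+1}$ in it with any path of type $e$.

Hence $wg_1w\cdots g_kw$ telescopes to $w$ for all paths $g_j$ of type $e$. Take $g_j=h''\gamma_jh'$.
\end{proof}

\begin{proposition}\label{prop:decidable}
Condition~4 is decidable.
\end{proposition}

\begin{proof}
Its failure is semi-decidable. Indeed, given a comb $C$, view the combs with the same variables, possibly repeated, as words over a finite alphabet. Those that rewrite to $C$ form a context-free language, and we can test whether it meets $\{C^q\mid q\ge2\}$.

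To semi-decide that it holds, enumerate the morphisms $\psi$ from $A^*$ to finite monoids and the integers $N$. Call a pair $(a,e)$ \emph{valid} when, for each path $u$ with $\psi(u)=e$ and $|u|<N$, some $a(ua)^k$ with $1\le k\le N$ telescopes to $a$. Accept when
\begin{itemize}
\item each path of length $N$ reduces to a shorter one with the same image under $\psi$, and
\item each non-empty path can be written $\lambda a\rho$ with $(a,\psi(\rho\lambda))$ valid.
\end{itemize}
A term has finitely many reducts, so validity and the first test are decidable. The second test is the universality of a regular language.

If the first test succeeds, every path reduces to one of length less than $N$ with the same image. Validity then extends to paths $u$ of any length, and the second test gives $(*)$. Conversely, assume $(*)$ and take $\psi=\varphi$. Each $\varphi^{-1}(e)$ has finitely many minimal elements, so the first test succeeds for large $N$. So does the second, by~\eqref{eq:types}.
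\end{proof}

\section{A proof by Noetherian spaces that terms are well quasi-ordered}\label{sec:trees}

Lemma~\ref{lem:telescope} does not let us simply erase a context. It asks for several copies of $h$, side subterms included. We will find these copies inside subterms that are large enough. How large depends on the whole term to be embedded, and this dependence is conveniently expressed by a topology on labels. This is why we prove condition~3, even when aiming only for condition~1.

A \emph{bad sequence} in a topological space is an infinite sequence of points $x_i$ and open sets $O_i\ni x_i$ such that $x_j\notin O_i$ for $j>i$. The space is \emph{Noetherian} when it has no bad sequence. Subspaces, finite unions, finite products and continuous images of Noetherian spaces are Noetherian \cite[\S9.7]{GL13}.

For a space $X$, the terms of a given shape form a finite power of $X$. A set $O\subseteq T(X)$ is \emph{open} when its trace on each shape is open, and $t\to_R s\in O$ implies $t\in O$. If a set satisfies the first requirement, then the terms that rewrite into it form an open set, by linearity of the rules. For a subspace $Y$ of $T(X)$, the substitution map $T(X\sqcup Y)\to T(X)$ is continuous.

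We use Colcombet's deterministic factorization theorem.

\begin{theorem}[\cite{Colcombet,ColcombetSurvey}]\label{thm:split}
For a morphism $\varphi$ from $A^*$ to a finite monoid, there is a complete deterministic finite automaton, with a positive integer \emph{level} on each state, having the following property. Give each position of a word the level of the state reached there. Let $i<j$ and $i'<j'$ be positions of the same level, with no higher level between any two of them. Then the images $e$ and $e'$ of the factors $[i,j)$ and $[i',j')$ satisfy $ee'=e$.
\end{theorem}

A \emph{split} of a term gives a level to each vertex carrying a symbol of $\Sigma$, so that this property holds along every branch. Let $T_n(X)$ be the set of terms having a split with levels at most $n$. Then $T_0(X)=X$, and $T_N(X)=T(X)$ for some $N$.

\begin{proposition}\label{prop:trees}
Assume $(*)$. For every $n$ and every Noetherian space $X$, the subspace $T_n(X)$ of $T(X)$ is Noetherian.
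\end{proposition}

The proof is by induction on $n$, the case $n=0$ being clear. Assume the statement for $n-1$, for all Noetherian spaces. We consider terms together with a split with levels at most $n$, the topology ignoring the split. A vertex of level $n$ is \emph{marked}, and the subterm at a marked vertex is a \emph{component}.

The \emph{$j$-cut} of a term with marked root is obtained by regarding as labels the components that have exactly $j$ marked vertices above them. We will use the following consequence of the induction hypothesis.
\begin{itemize}
\item[$(\dagger)$] If these components lie in a set $Y$, equipped with any Noetherian topology, then the $j$-cuts lie in a Noetherian subspace $Z_j$ of $T(X\sqcup Y)$.
\end{itemize}
Indeed, take $Z_0=Y$, and let $Z_{j+1}$ consist of the terms $f(t_1,\dots,t_m)$ whose arguments come from $T_{n-1}(X\sqcup Z_j)$ by substitution.

Fix a left-zero set $L$. An \emph{$L$-term} is a term with marked root in which all paths from one marked vertex to another are $L$-paths. For $O$ open, let $\Diamond O$ be the open set of terms that rewrite to some $G[s]$, where $s\in O$ and the path of the context $G$ is an $L$-path. It contains $O$. An $L$-term is in $\Diamond O$ as soon as one of its components is. A sequence $(t_i,O_i)$ with $t_i\in O_i$ is \emph{deeply bad} when $t_j\notin\Diamond O_i$ for all $j>i$.

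\begin{lemma}\label{lem:deep}
Let $\CC$ be a set of $L$-terms closed under taking components. If $\CC$ has no deeply bad sequence, then it is Noetherian.
\end{lemma}

\begin{proof}
Suppose that $\CC$ is not Noetherian. Call an open set $S$ \emph{large} when $\CC\setminus S$ is Noetherian. We may assume that
\begin{equation}\label{eq:large}
\Diamond O\text{ is large whenever the open set $O$ meets }\CC.
\end{equation}
Indeed, if this fails for $O$, record $O$ and a term of $O\cap\CC$, and replace $\CC$ by $\CC\setminus\Diamond O$. The new set is still closed under components and not Noetherian. Doing so forever would record a deeply bad sequence.

\emph{A coarser topology.} Large sets are closed under non-empty unions and finite intersections. So their traces, together with $\varnothing$, form a topology on $\CC$. It is Noetherian: after its first term, a bad sequence would stay in the complement of a large set, and be bad there for the original topology.

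Take a bad sequence $(t_i,O_i)$ of $\CC$ for the original topology. Apply $(\dagger)$ with $Y=\CC$ under the coarser topology. There is an index $l$ such that every neighbourhood of the $d$-cut of $t_l$ contains the $d$-cut of a later $t_m$.

Write $t_l=\theta[c_1,\dots,c_p]$, where the $c_i$ are the components cut off and $\theta$ has $p$ holes. Choose open neighbourhoods of the labels of $\theta$, and call \emph{variant} of $\theta$ any relabelling within them. For open sets $W_i$, let $\theta\langle W_1,\dots,W_p\rangle$ be the open set of terms that rewrite to a variant of $\theta$ with its $i$-th hole filled from $W_i$, for each $i$. By continuity, we can choose the neighbourhoods, and open sets $V_i\ni c_i$, so that
\[
t_l\in E:=\theta\langle V_1,\dots,V_p\rangle\subseteq O_l .
\]
For $J\subseteq\{1,\dots,p\}$ and $S$ open, let $E(J,S)=\theta\langle W_1,\dots,W_p\rangle$, where $W_i=V_i$ for $i\in J$ and $W_i=S$ otherwise. Call $J$ \emph{attained} when, for every large $S$, the set $E(J,S)$ contains some $t_m$ with $m>l$.

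If $S$ is large, then $V_i\cup S$ is a coarse neighbourhood of $c_i$. By the choice of $l$, some $E(J,S)$ then contains a later $t_m$. There are finitely many sets $J$, and large sets are closed under finite intersections, so some $J$ is attained. Take a maximal one. It omits some index $i$, because no later $t_m$ lies in $O_l$.

\emph{Enlarging $J$.} The path $h$ from the root of $\theta$ to hole $i$ is a product of $d$ non-empty $L$-paths. Let $k$ be given for $h$ by Lemma~\ref{lem:telescope}. For a large $S$, define
\[
S_0=S\cap\Diamond E,\qquad S_{j+1}=S\cap\Diamond E(J,S_j).
\]
All these sets are large, by~\eqref{eq:large} and because $J$ is attained. So some later $t_m$ lies in $E(J,S_{k-1})$.

Unfolding the definitions, $t_m$ rewrites to a term made of $k+1$ nested variants of $\theta$. The first is at the root, and each of the others hangs from hole $i$ of the previous one through an $L$-path. In the last variant, every hole $j$ is filled from $V_j$. In the others, a hole $j\ne i$ is filled from $V_j$ if $j\in J$, and from $S$ otherwise.

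Now telescope. We obtain a single variant of $\theta$. Each side subterm along $h$ comes from one of the $k+1$ variants, and hole $i$ is filled as in the last one. Hence $t_m\in E(J',S)$ for some $J'\supseteq J\cup\{i\}$. As before, one such $J'$ works for all large $S$. This contradicts the maximality of $J$.
\end{proof}

\begin{lemma}\label{lem:Lterms}
The $L$-terms form a Noetherian space.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:deep}, it suffices to exclude deeply bad sequences. Suppose there is one. Build a deeply bad sequence $(t_i,O_i)$ in which each $t_i$ is as small as possible, given the previous pairs. Let $\CC$ be the set of proper components of the $t_i$.

Suppose $\CC$ had a deeply bad sequence. Let $i$ be least such that one of its terms is a proper component of $t_i$, and drop the terms before that one. Put the pairs $(t_j,O_j)$ with $j<i$ in front of what remains. The result is deeply bad, since a component of $t_{i'}$ with $i'\ge i$ cannot lie in $\Diamond O_j$ for $j<i$. This contradicts the minimality of $t_i$.

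So $\CC$ is Noetherian by Lemma~\ref{lem:deep}. By $(\dagger)$ for $1$-cuts and continuity of substitution, the $t_i$ lie in a Noetherian subspace. But a deeply bad sequence is bad.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:trees}]
In a term with marked root, consider a proper component, reached by a path of type $e$. It is an $L$-term for $L=\{e'\mid ee'=e,\ e'e=e'\}$. This set is left-zero, because $e'e''=e'ee''=e'e=e'$. There are finitely many such sets, so by Lemma~\ref{lem:Lterms} all these proper components lie in one Noetherian space. By $(\dagger)$, the terms with marked root then form a Noetherian space $Y$. Finally, $T_n(X)$ is contained in the image of $T_{n-1}(X\sqcup Y)$ under substitution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition~1 implies condition~4 by Lemma~\ref{lem:rotate}, and condition~4 implies condition~3 by Proposition~\ref{prop:trees}. A quasi-order is well exactly when the topology of its upward-closed sets is Noetherian. When $X$ has this topology, so does $(T(X),\preceq)$. Hence condition~3 implies condition~2, which implies condition~1. Decidability is Proposition~\ref{prop:decidable}.
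\end{proof}

\section{The Valk-Jantzen lemma for Kruskal systems}\label{sec:vj}

Fix a Kruskal system $R$. Regular sets of terms are given by tree automata. We first convert between automata and bases.

\begin{lemma}\label{lem:bases}
Let $Y$ be a finite quasi-order. Every upward-closed subset of $T(Y)$ is regular. Given a regular set $K$, one can compute either a finite basis of $K$, if it is upward-closed, or terms $s\preceq t$ with $s\in K$ and $t\notin K$. Given a finite set $B$, one can compute an automaton for $\up B$.
\end{lemma}

\begin{proof}
Contexts are well quasi-ordered, as the hole can be seen as one more label. For $U$ upward-closed, the pairs $(C,t)$ with $C[t]\in U$ therefore have a finite basis of pairs $(C_i,t_i)$. The set of contexts that send $t$ into $U$ depends only on which $t_i$ are below $t$. So $U$ is regular by the Myhill-Nerode theorem.

Treat the labels as constants, with rules $y'\to y$ for $y\le y'$. Since the rules are linear, the one-step predecessors of $K$ form an effectively regular set. This decides upward closure, and provides $s$ and $t$ when it fails.

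Now let $K$ be upward-closed. A rule either decreases size or is \emph{flat}, meaning that it only renames a vertex and permutes its children. For each decreasing rule $\ell\to r$, add the finitely many rules $\ell'\to r$ such that $\ell'$ rewrites to $\ell$ by flat steps. Flat steps outside the left-hand side can be postponed. So a term has a smaller reduct in $K$ exactly when one decreasing step takes it into $K$. The terms of $K$ with no such step form an effectively regular basis, which is finite because $\preceq$ is a WQO.

For the last claim, enumerate automata until one recognizes an upward-closed set that contains $B$ and whose basis lies in $\up B$.
\end{proof}

Telescoping also gives the decomposition into ideals. Call a set \emph{decomposable} when we can compute it as a finite union of directed regular sets. Substituting directed sets for labels in a directed set gives a directed set: take an upper bound of the two outer terms, and fill it with upper bounds of all the substituted terms.

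\begin{lemma}\label{lem:directed}
Every regular set of terms over a finite antichain of labels is decomposable.
\end{lemma}

\begin{proof}
Take a non-deterministic top-down automaton for the set. Run the automaton of Theorem~\ref{thm:split} alongside it on every branch, and keep only the reachable states. Number these $q_1,\dots,q_N$ by non-decreasing level. We prove the following by induction on $j$: if each state after $q_j$ is changed so that it accepts just some finite set of labels, then every state accepts a decomposable set. The case $j=0$ is trivial, and $j=N$ is the lemma.

For the step, let $q_j$ accept just a new label $z$. Let $\Lambda$ be the set of \emph{layers}, that is, of terms accepted by one original transition from $q_j$ followed by runs of this modified automaton. The set $\TT$ that $q_j$ should accept is the least solution of $\TT=\Lambda[\TT]$, where brackets denote substitution for $z$.

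Apply the induction hypothesis with one label at $q_j$ for each directed piece of a decomposable set $K$. It shows that substituting $K$ for $z$, in $\Lambda$ or in the set accepted by any state, gives a decomposable set. So it suffices to decompose $\TT$, which we may assume non-empty. It also follows that the iterates $\Lambda^m[z]$ and $\Lambda^m[\varnothing]$ are decomposable. By Theorem~\ref{thm:split}, the types of the paths from the root of a layer to a $z$ form a left-zero set $L$.

\emph{Suppose that no layer has two occurrences of $z$.} Let $K$ be the set of layers with one occurrence, seen as contexts. Then
\[
\TT=\Lambda^{2d}[\varnothing]\ \cup\ K^dK^*K^d\,\Lambda[\varnothing].
\]
The set $K^d$ is an upward-closed part of $\Lambda^d[z]$, hence decomposable. It suffices to show that $\Theta K^*\Theta'$ is directed when $\Theta,\Theta'\subseteq K^d$ are. Let $\alpha_iG_i\beta_i$, for $i=1,2$, be two of its elements. Let $k_i$ and $k'_i$ be given by Lemma~\ref{lem:telescope} for $\alpha_i$ and $\beta_i$, and set
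\[
G=\alpha_1^{k_1}G_1\beta_1^{k'_1}\ \alpha_2^{k_2}G_2\beta_2^{k'_2}.
\]
Telescoping at both ends rewrites $\alpha_iG\beta_i$ to $\alpha_iG_i\beta_i$. So $\alpha G\beta$ is a common upper bound, for $\alpha\in\Theta$ above both $\alpha_i$ and $\beta\in\Theta'$ above both $\beta_i$.

\emph{Suppose that some layer has two occurrences of $z$.} Say that a term \emph{contains} the subterms reached from its root by $L$-paths. Any finitely many terms of $\TT$ are contained in a single term of $\TT$. As $\TT=\Lambda^d[\TT]$, it suffices to show that $\Theta[\TT]$ is directed when $\Theta\subseteq\Lambda^d[z]$ is.

Fix $\theta[c_1,\dots,c_p]\in\Theta[\TT]$. Call a term of $\TT$ \emph{$0$-big} when it contains $\theta[c_1,\dots,c_p]$. A \emph{$(J,m)$-filling} of $\theta$ has $c_i$ in hole $i$ for $i\in J$, and $m$-big terms in the other holes. A term is \emph{$(m+1)$-big} when it is $m$-big and contains a $(J,m)$-filling for every $J$. There are $m$-big terms for all $m$.

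Let $i\notin J$, and let $k$ be given by Lemma~\ref{lem:telescope} for the path to hole $i$. Through this hole, a $(J,m+k)$-filling leads to $k-1$ further nested $(J,m)$-fillings, and then to $\theta[c_1,\dots,c_p]$. It therefore telescopes to a $(J',m)$-filling with $J'\supseteq J\cup\{i\}$. Repeating this at most $p$ times shows that $\theta[b,\dots,b]$ rewrites to $\theta[c_1,\dots,c_p]$ when $b$ is big enough.

Given two elements of $\Theta[\TT]$, take an upper bound of their top parts in $\Theta$, and fill it with a term that is big enough for both.
\end{proof}

Call a WQO $X$ \emph{effective} when its elements can be enumerated, its order is decidable, and its ideals have finite representations such that
\begin{itemize}
\item membership in an ideal is decidable, and $x\mapsto\down x$ is computable;
\item for finite $F\subseteq X$, one can compute finitely many ideals whose union is $X\setminus\up F$.
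\end{itemize}
The second item is the effective complement property of \cite{GL09}. Finite quasi-orders, $\N^k$ and subword orderings on finite alphabets are effective.

Let $Y$ be a finite set of ideals of $X$, seen as an antichain, and let $\Theta\subseteq T(Y)$ be regular and directed. Replace the labels in the terms of $\Theta$ by elements of these ideals in all possible ways, and take the downward closure. The result is an ideal of $T(X)$. We call it a \emph{regular ideal}, and represent it by an automaton for $\Theta$.

\begin{theorem}[Valk-Jantzen lemma for Kruskal systems]\label{thm:vj}
Fix a Kruskal system and an effective WQO $X$. Every ideal of $T(X)$ is a regular ideal. Let $U\subseteq T(X)$ be upward-closed, and suppose that an oracle decides which regular ideals meet $U$. Then a finite basis of $U$ is computable. If $X$ is finite, the oracle also answers membership and equivalence queries for the tree language $U$.
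\end{theorem}

\begin{proof}
Let $B\subseteq T(X)$ be finite, with set of labels $F$. We first write the complement of $\up B$ as a finite union of regular ideals. Let $Y$ collect the ideals that decompose the sets $X\setminus\up F'$, for $F'\subseteq F$. Taking $F'=F\setminus\down x$ shows that each $x\in X$ lies in some $I\in Y$ with $I\cap F=\down x\cap F$.

Extend the order of $F$ to $F\sqcup Y$ by putting $x$ below $I$ when $x\in I$. Let $D$ be the set of terms over $Y$ that are above no term of $B$. It is effectively regular by Lemma~\ref{lem:bases}. A term of $T(X)$ is outside $\up B$ exactly when it comes from a term of $D$ by replacing each ideal with one of its elements. Lemma~\ref{lem:directed}, applied to $D$, gives the required union.

Every ideal of $T(X)$ is such a complement. It is thus a finite union of regular ideals and, being directed, equals one of them.

To compute a basis we proceed as in \cite{GL09}. Enumerate the terms $t$, and add $t$ to $B$ when $U$ meets $\down t$. Stop when $U$ meets none of the ideals that make up the complement of $\up B$. This happens as soon as $B$ contains a basis of $U$.

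Now let $X$ be finite. A membership query for $t$ is the query $\down t$. For an equivalence query on a regular set $K$, apply Lemma~\ref{lem:bases}.
\begin{itemize}
\item If $K$ is not upward-closed, one of the two terms returned is a counterexample, and a membership query tells which.
\item Otherwise, test whether the basis of $K$ lies in $U$. Then decompose the complement of $K$ into directed regular sets, and ask whether $U$ meets their downward closures. If it meets one, enumerating that set finds a counterexample.
\end{itemize}
If no test fails, then $K=U$.
\end{proof}

With finitely many labels, the minimal tree automaton of $U$ can thus be learned by the algorithm of Drewes and H\"ogberg \cite{DH}. This teacher follows the plan of Aristote's teacher for words \cite{Aristote}.

\section{Conclusion and further work}

For finite linear monadic systems, the only obstruction to Kruskal's theorem with arbitrary well quasi-ordered labels is a context that none of its proper powers rewrites to. Its existence is decidable. In its absence, the topological theorem holds, and so does the Valk-Jantzen lemma over effective labels. We leave three questions.
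\begin{itemize}
\item \emph{A fixed set of labels.} Our proof that condition~4 is necessary uses one label per slot. For ground terms alone the condition is sufficient but not necessary: the rule $f(c)\to c$ well quasi-orders the terms $f^n(c)$. We do not know whether that case is decidable.
\item \emph{Complexity.} The decision procedure runs two searches in parallel, and its termination rests on compactness. We have no bound on its running time, nor on that of Theorem~\ref{thm:vj}.
\item \emph{Other structures.} Section~\ref{sec:trees} uses the rules only through their linearity and Lemma~\ref{lem:telescope}. It may therefore apply to unranked trees, or to hyperedge replacement on graphs of bounded treewidth, once telescoping is established there.
\end{itemize}

\end{document}
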